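# Border separability of postnonlinear mixtures with absolutely degenerate mixing matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric methods for postnonlinear blind source separation remove the sensor nonlinearities by straightening the border of the data. The separability theorem of Theis and Gruber for this approach excludes absolutely degenerate mixing matrices. We ask how much information such matrices actually destroy. We consider $n$ sensors and $n$ possibly dependent sources whose joint support is a box. For analytic nonlinearities, with at least two sources in every sensor, we list all cases in which the border is insufficient. For $n\ge3$ and matrices without zero entries we also treat nonlinearities that are only continuous and strictly monotone. Up to scaling and permutation, exactly one absolutely degenerate matrix in each dimension is then exceptional. For all others the border determines the nonlinearities, with local Lipschitz stability. For the exceptional matrix it determines them if and only if the source ranges are incommensurable, and we compute the local modulus of stability up to constant factors. Its Hölder exponent depends on the Diophantine type of the ranges and equals $1-1/n$ for almost all of them.

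## 1 Introduction

In postnonlinear blind source separation (BSS), each sensor applies an unknown monotone function to a linear mixture of the sources. For independent sources and differentiable nonlinearities, separability is studied in [9] and [1]. For bounded sources, Babaie-Zadeh, Jutten and Nayebi [2] proposed to look only at the border of the support. Theis and Gruber [10] formalized this for analytic nonlinearities. They gave a $2\times2$ example in which the border misses a nonlinearity, and therefore excluded absolutely degenerate matrices.

We determine when this exclusion is needed, and how well conditioned the border problem is without it. The answer involves a quantity that plays no role in [10]: the arithmetic of the source ranges.

Since only supports are used, the sources may be dependent, as in bounded component analysis [5]. The postnonlinear results for dependent sources in [11] and [7] need twice differentiable nonlinearities, and either a simplex constraint or more sensors than sources. They rest on functional equations of Pexider type, as does our lemma 4. Our exceptional case is a nonlinear, higher-dimensional relative of the Dirichlet problem for the vibrating string on a rectangle. There Bourgin and Duffin [4] linked uniqueness to an irrational side ratio, John [6] transported information between boundary points along coordinate lines, and stability is studied in [8].

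Section 2 collects some geometric facts. Section 3 contains the classification and the stability theorem.

## 2 Basics

Let $A=(a_{ij})\in\mathrm{Gl}(n)$ have columns $a_j$. Put $V=(v_{ji}):=A^{-1}$ and $\sigma_j:=\{i\mid v_{ji}\ne0\}$. Following [10], $A$ is *mixing* if every row has two or more nonzero entries, and *absolutely degenerate* if two columns have proportional absolute values. We call $A$ *full* if it has no zero entry.

A *parallelepiped* is a set $P=A(I_1\times\dots\times I_n)$, where $I_j$ is a compact interval of length $\ell_j>0$. We write its points as $u=As$. The facets on which $s_j$ is minimal and maximal are $F_j^0$ and $F_j^1$. Let $\pi_i$ be the $i$-th coordinate projection and $J_i:=\pi_iP$. The *open projection* of a face is the interior of its projection.

**Definition 1.** *A* distortion *is a map $h=h_1\times\dots\times h_n$ with continuous, strictly increasing $h_i:\mathbb R\to\mathbb R$. Every distortion has class $\mathcal C^0$. It has class $\mathcal C^1$ or $\mathcal C^\omega$ if all $h_i$ do and $h_i'>0$. We call $P$ $\mathcal C^r$-rigid if every distortion of class $\mathcal C^r$ that maps $P$ onto a parallelepiped is affine on $P$.*

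Two parallelepipeds are *equivalent* if they differ by a translation, a permutation of the coordinates and nonzero scalings of the coordinates. Equivalence preserves rigidity.

**Definition 2.** *A full matrix is* cyclic *if $|\sigma_j|=2$ for all $j$. For $\gamma\ne0,1$, let $C_\gamma$ have entries $1$ on and above the diagonal and $\gamma$ below it, and put $P(\gamma,\ell):=C_\gamma\prod_j[0,\ell_j]$.*

The matrix $C_\gamma$ is cyclic, because $u=C_\gamma s$ is equivalent to
$$u_{i+1}-u_i=(\gamma-1)s_i\quad(i=1,\dots,n),\qquad u_{n+1}:=\gamma u_1.\tag{1}$$

**Lemma 3.** *Let $A$ be full. For $0<k<n$, no $k$ of the sets $\sigma_j$ lie in a common set of $k$ indices. If $A$ is cyclic, then $P$ is equivalent to some $P(\gamma,\ell)$ with $|\gamma|\ge1$.*

*Proof.* Such $k$ rows of $V$ would express $k$ coordinates through only $k$ sources, so $A$ would have zero entries.

If $A$ is cyclic, the $\sigma_j$ are $n$ edges on $n$ vertices. They contain a cycle, which has length $n$ by the first claim. Number the coordinates along it, and scale them so that the first $n-1$ sources are multiples of $u_{i+1}-u_i$. The last source is then a multiple of $\gamma u_1-u_n$ with $\gamma\ne0,1$. Reversing the cycle inverts $\gamma$. □

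The starting point of the cycle can be chosen freely without changing $\gamma$.

**Lemma 4.** *Let $f_1,f_2,f_3$ be continuous on $[-r,r]$, and let $|f_1(t_1)+f_2(t_2)+f_3(t_3)-c|\le\varepsilon$ whenever $t_1+t_2+t_3=0$. Then $f_1$ is within $4\varepsilon$ of an affine function.*

*Proof.* Add the relations for $(t+2d,-t-d,-d)$ and $(t,-t,0)$, and subtract those for $(t+d,-t-d,0)$ and $(t+d,-t,-d)$. This gives
$$|f_1(t+2d)-2f_1(t+d)+f_1(t)|\le4\varepsilon .$$
Subtract from $f_1$ its chord, and let $M$ be the maximal modulus of the remainder. Take for $t+d$ a point where it is attained, and for $t$ the nearer endpoint. Then $2M\le M+4\varepsilon$. □

**Lemma 5.** *Let a distortion $h$ map $P$ onto a parallelepiped $Q$. Assume that $h$ has class $\mathcal C^1$, or that $n\ge3$ and $A$ is full. Then there is $W\in\mathrm{Gl}(n)$ with the zero pattern of $V$ such that $(Wh)_j$ is constant on $F_j^0$ and on $F_j^1$ for every $j$.*

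*Proof.* Call the set of nonzero positions of its normal the support of a facet. At a relative interior point of a facet, the boundary contains a short centred segment in the $i$-th coordinate direction exactly if $i$ is not in the support. Distortions preserve this property.

It therefore suffices to show that $h^{-1}$ maps each facet $G$ of $Q$ into one facet of $P$. Since the numbers of facets agree, facets then correspond bijectively. So do opposite pairs, which are the disjoint pairs, and the normals of $Q$ give the rows of $W$.

For $h$ of class $\mathcal C^1$ the claim is clear: the open facets are the components of the smooth part of the boundary.

In the other case, suppose the claim fails. The preimage of the relative interior of $G$ is open and connected in $\partial P$. So it contains a relative interior point $x$ of an $(n-2)$-face $F\cap F'$. Both facets $F,F'$ have the support $\sigma$ of $G$, and $|\sigma|\ge3$ by lemma 3.

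Let $D$ be the part of the relative interior of $F$ in a small ball around $x$. The equation of $G$ holds on $h(D)$. Varying three coordinates from $\sigma$, lemma 4 shows that $h_i$ is affine on the open interval $\pi_iD$ for each $i\in\sigma$. Since $n\ge3$ and $A$ is full, $u_i$ is not constant on $F\cap F'$, and hence $x_i\in\pi_iD$. Near $x$, the equation of $G$ thus pulls back to a nontrivial affine equation that holds on both $F$ and $F'$. This is impossible. □

## 3 Border separability of postnonlinear BSS

Let $X=f(AS)$, where $f$ is a distortion and the support of $S$ is a box. Decreasing sensors are covered by changing signs in $A$. Border analysis accepts a separating system $W\circ g$ if the support of $Wg(X)$ is again a box. Then $h=g\circ f$ maps $P=A\operatorname{supp}S$ onto a parallelepiped.

If $P$ is rigid, then $h(u)=Lu+c$ on $P$ with $L$ diagonal. So $WLA$ maps a box onto a box and is a scaled permutation, which means that the sources are recovered. If $P$ is not rigid, the observations have a second representation with different nonlinearities and box-supported, possibly dependent, sources.

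**Theorem 6 (Analytic nonlinearities).** *Let $A$ be mixing. Then $P$ fails to be $\mathcal C^\omega$-rigid if and only if it is equivalent to a parallelepiped $P_1$ or to a product $P_1\times P_2$ of parallelepipeds, where $P_1\subset\mathbb R^m$ is defined by $m$ conditions*
$$0\le\pm u_i\pm u_k\le N_j,\qquad i\ne k,\quad N_j\in\mathbb N .$$

The example in [10] uses $A=\left(\begin{smallmatrix}1&1\\2&-2\end{smallmatrix}\right)$ and $\ell_1=\ell_2$. By theorem 6, the same matrix gives a $\mathcal C^\omega$-rigid parallelogram as soon as $\ell_1/\ell_2$ is irrational. With three or more sensors, far less regularity is needed.

**Theorem 7 (Non-analytic nonlinearities).** *Let $n\ge3$ and let $A$ be full.*

1. *If $A$ is not cyclic, then $P$ is $\mathcal C^0$-rigid.*
2. *$P(-1,\ell)$ is $\mathcal C^0$-rigid if some ratio $\ell_j/\ell_k$ is irrational. Otherwise it is not even $\mathcal C^\omega$-rigid.*
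3. *For $|\gamma|>1$, $P(\gamma,\ell)$ is $\mathcal C^1$-rigid. If moreover*
$$|\gamma|\ell_i>R_i:=|\gamma|\sum_{j<i}\ell_j+\sum_{j>i}\ell_j\quad\text{for all }i,$$
*then a bi-Lipschitz distortion that is not affine on $P(\gamma,\ell)$ maps it onto itself.*

By lemma 3 these cases are exhaustive. The last condition holds for instance if $\ell_j=2^j$ and $\gamma=2^n$, so differentiability cannot be dropped in case 3.

Columns $j<k$ of $C_\gamma$ have ratio $1$ in row $1$ and ratio $\gamma$ in row $k$. Hence no absolutely degenerate matrix falls under case 3, and $C_{-1}$ is the only exceptional one. A $4\times4$ Hadamard matrix, although all its entries have the same modulus, falls under case 1.

In practice the facets are only straightened approximately.

**Definition 8.** *A distortion $h$ is $\varepsilon$-flat if for every $j$ there is a unit vector $y_j$ such that $\langle y_j,h\rangle$ varies by at most $\varepsilon$ on each of $F_j^0$ and $F_j^1$. We put*
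$$\operatorname{nl}(h):=\max_i\ \inf_{L\text{ affine}}\ \sup_{J_i}|h_i-L|,$$
$$E_\delta(\varepsilon):=\sup\{\operatorname{nl}(h)\mid h\text{ is }\varepsilon\text{-flat and }|h(u)-u|\le\delta\text{ on }P\}.$$

**Theorem 9 (Sharp local stability).** *Let $n\ge3$ and let $A$ be full. For every sufficiently small $\delta>0$ the following holds for $0<\varepsilon\le1$, with constant factors depending only on $P$ and $\delta$.*

1. *If $A$ is not cyclic, then $E_\delta(\varepsilon)\asymp\varepsilon$.*
2. *Let $P=P(-1,\ell)$, with the cycle started so that $\ell_1$ is the smallest range. Put $\alpha:=(\ell_2,\dots,\ell_n)/\ell_1$, and let $\|\cdot\|$ be the distance to $\mathbb Z^{n-1}$ in the maximum norm. Then, with $\varepsilon/0:=\infty$,*
$$E_\delta(\varepsilon)\asymp\Delta(\varepsilon):=\max_{q\in\mathbb N}\ \min\Big\{\frac1q,\ \frac{\varepsilon}{\|q\alpha\|}\Big\}.$$

Note that $\varepsilon\le\Delta(\varepsilon)\le1$, and that $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$ exactly if $\alpha\notin\mathbb Q^{n-1}$.

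If $\|q\alpha\|\ge cq^{-\tau}$ for all $q$, then $\Delta(\varepsilon)=O(\varepsilon^{1/(1+\tau)})$. If $\|q\alpha\|<q^{-\tau}$ for some $q$, then $\Delta(\varepsilon)\ge\varepsilon^{1/(1+\tau)}$ at $\varepsilon=q^{-1-\tau}$. So the supremum of the valid Hölder exponents in case 2 is
$$\frac1{1+\tau(\alpha)},\qquad \tau(\alpha):=\sup\{\tau\mid\|q\alpha\|<q^{-\tau}\text{ for infinitely many }q\}.$$
By Dirichlet's theorem this is at most $1-1/n$, and by Borel–Cantelli equality holds for almost all $\ell$. With the same matrix $C_{-1}$, the ranges $(1,1,2)$ thus give no uniqueness, the ranges $(1,1,\sqrt2)$ give exponent $1/2$, and almost all triples give $2/3$.

We treat exact and approximate straightening together. Let $n\ge3$, let $A$ be full, and write $x\approx y$ for $x-y=O(\varepsilon)$. The common hypothesis is:

**(H)** $W\in\mathrm{Gl}(n)$ has the zero pattern of $V$, the matrix $B=(b_{ij}):=W^{-1}$ is full, and $(Wh)_j\approx\text{const}$ on each $F_j^\nu$.

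It is used in two settings.

- In the *exact* setting, $h$ and $W$ are fixed and the errors vanish. Constants may depend on $h$ and $W$, and $\varepsilon\in(0,1]$ is arbitrary.
- In the *local* setting, $h$ ranges over the distortions in the definition of $E_\delta(\varepsilon)$ with $\varepsilon<\delta$, and $W=V+O(\delta)$. Constants and neighbourhoods are independent of $h$ and $\varepsilon$.

On an edge with direction $a_j$, all $(Wh)_l$ with $l\ne j$ are nearly constant. So (H) implies, for all $i,k$,
$$h_i(u_i)/b_{ij}-h_k(u_k)/b_{kj}\approx\text{const}\quad\text{on that edge}.\tag{2}$$

**Lemma 10.** *If (H) holds and $A$ is not cyclic, then $\operatorname{nl}(h)=O(\varepsilon)$.*

**Lemma 11.** *If (H) holds and $P=P(-1,\ell)$ with $\ell_1$ minimal, then $\operatorname{nl}(h)=O(\Delta(\varepsilon))$.*

**Lemma 12.** *If $n\ge3$ and $|\gamma|>1$, then $P(\gamma,\ell)$ is $\mathcal C^1$-rigid.*

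*Proof of lemma 10.* Call an interior point of $J_i$ *good* if $h_i$ is within $O(\varepsilon)$ of an affine function on a fixed neighbourhood of it. The remaining interior points form a relatively closed set $Z_i$. Lemma 4, (H) and (2) give three rules.

- (a) If $|\sigma_j|\ge3$ and $i\in\sigma_j$, the open projections of $F_j^0,F_j^1$ to $J_i$ consist of good points.
- (b) If $\sigma_j=\{i,k\}$ and $u$ is relatively interior to $F_j^\nu$, then $u_i$ is good if and only if $u_k$ is.
- (c) If $u$ is relatively interior to an edge and one coordinate of $u$ is good, then all are.

*The interior.* Fix $j$. Use coordinates in which $P$ is centred at $0$ and $a_j=(1,\dots,1)^\top$. The edges with direction $a_j$ are $\{c+ta_j\mid |t|\le\ell_j/2\}$, where $c$ runs through the vertices of the central section $P\cap\{s_j=0\}$.

Put $d_i:=\max_c c_i$. As $A$ is full, $|c_i|=d_i$ for just one pair $\pm c^*$. Call the other vertices $c$, and their edges, *$i$-inner*. They include the $n-1$ affinely independent neighbours of $c^*$, so their linear span has dimension at least $n-2$.

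The facets $F_j^\nu$ project to the intervals of radius $d_i$ around $\pm\ell_j/2$. An interior point $t$ of $J_i$ outside both open projections therefore satisfies
$$|t|\le\ell_j/2-d_i,\tag{3}$$
and so lies in the open projection of every $i$-inner edge.

Let $|\sigma_j|\ge3$. By (a) and (3), the sets $Z_i$ with $i\in\sigma_j$ are compact. Suppose they are not all empty, and choose $i\in\sigma_j$ and $t\in Z_i$ with $t$ maximal. By (c), $t-c_i+c_k\in Z_k$ for every $i$-inner $c$. These $c$ come in pairs $\pm c$, so maximality forces $c_k=c_i$ for all $k\in\sigma_j$.

The forms $u_k-u_i$ are independent and vanish on $a_j$, so they remain independent on the hyperplane $s_j=0$. There are at least two of them. The $i$-inner vertices thus span at most $n-3$ dimensions, a contradiction. Hence $Z_i=\emptyset$ for all $i\in\sigma_j$.

If $\sigma_j=\{i,k\}$ and $Z_k=\emptyset$, then (b), (3) and (c) give $Z_i=\emptyset$. So $K:=\{i\mid Z_i=\emptyset\}$ contains every $\sigma_j$ that it meets. It is nonempty, since $A$ is full and not cyclic. By lemma 3, $V$ has no proper block diagonal decomposition, so $K=\{1,\dots,n\}$.

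In the exact setting each $h_i$ is now locally affine in the interior of $J_i$, and continuity finishes the proof.

*The endpoints, in the local setting.* Let $\psi_i$ be $h_i$ minus its affine interpolant at two fixed interior points. Chaining finitely many neighbourhoods gives $\psi_i\approx0$ on each fixed compact part of the interior of $J_i$. By (2), $\psi_i/b_{ij}-\psi_k/b_{kj}$ is within $O(\varepsilon)$ of an affine function on any edge with direction $a_j$. It is $O(\varepsilon)$ on the middle third of the edge, hence on all of it.

Let $x$ be the vertex minimizing $u_i$, and take $k\ne i$. For a small fixed $t_0$, the edges at $x$ give
$$\psi_k(x_k+r_jt)\approx r_j'\,\psi_i(x_i+t)\quad(0\le t\le t_0),\qquad r_j:=\frac{a_{kj}}{a_{ij}},\quad r_j':=\frac{b_{kj}}{b_{ij}}.$$
If $x_k$ is interior to $J_k$, then $\psi_i\approx0$ near $x_i$.

Otherwise all $r_j$ have the same sign. Rows $i$ and $k$ of $A$ are not proportional, so $\rho:=r_j/r_l\in(0,1)$ for some $j,l$. Then
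$$\psi_i(x_i+\rho t)\approx\rho'\psi_i(x_i+t),$$
where $0<\rho':=r_j'/r_l'\le(1+\rho)/2$ for small $\delta$. We already know that $\psi_i\approx0$ on $[x_i+\rho t_0,x_i+t_0]$. So the maximum $M$ of $|\psi_i|$ on $[x_i,x_i+t_0]$ satisfies $M\le\rho'M+O(\varepsilon)$, and $M=O(\varepsilon)$. The other endpoint is symmetric. □

*Proof of lemma 11.* Here (1) reads $u_i-u_{i+1}=2s_i$ with $u_{n+1}=-u_1$. The two nonzero entries in a row of $W$ have the same relative sign as in $V$. This follows from monotonicity in the exact setting and from $W=V+O(\delta)$ in the local one. After subtracting $h_i(0)$ from $h_i$ and multiplying by positive factors of order one, we have
$$\begin{aligned}h_i(u_i)-h_{i+1}(u_{i+1})&\approx2\nu\ell_i'&&\text{on }F_i^\nu,\ i<n,\\ h_n(u_n)+\kappa h_1(u_1)&\approx2\nu\ell_n'&&\text{on }F_n^\nu,\end{aligned}\tag{4}$$
with bounded constants $\ell_i'$ and $\kappa>0$.

*The matrix.* Let $x$ be the vertex with $s_j=0$ for odd $j$ and $s_j=\ell_j$ for even $j$. The $j$-th edge leaving $x$ changes $u_i$ with sign $(-1)^{j+1}$ if $j>i$, and with sign $(-1)^j$ if $j<i$. Both signs occur among $j\ne i$. Indeed, either two consecutive indices lie on the same side of $i$, or $n=3$ and $i=2$, where $j=1,3$ give opposite signs.

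So the facet $F_i^\nu$ through $x$ projects onto a neighbourhood of $x_i$. With $f_i(t):=h_i(x_i+t)-h_i(x_i)$, equation (4) gives
$$f_1(t)\approx\dots\approx f_n(t)\approx-\kappa f_1(-t)\qquad(|t|\le t_0).$$
Hence $(\kappa^2-1)f_1(t_0)\approx0$. As $f_1(t_0)$ is bounded away from zero, $\kappa\approx1$, and we may put $\kappa=1$ in (4). Then (2) holds with $B=A$.

*The periods.* Let $R:=\ell_2+\dots+\ell_n\ge2\ell_1$. Then $J_1=[0,R+\ell_1]$ and $J_2=[-\ell_1,R]$. The facets $F_1^\nu$ give, for $0\le r\le R$,
$$h_1(r)\approx h_2(r),\qquad h_1(r+\ell_1)\approx h_2(r-\ell_1)+2\ell_1'.$$
Define $G:\mathbb R\to\mathbb R$ by $G=h_1$ on $[0,2\ell_1)$ and $G(t+2\ell_1)=G(t)+2\ell_1'$. Using the two relations a bounded number of times, we get $h_1\approx G$ on $J_1$ and $h_2\approx G$ on $J_2$.

Add the equations (4) for $i=2,\dots,n$ along edges with direction $a_1$. For $0\le t\le\ell_1$ and $j\ge2$ this yields
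$$G(t)+G(-t)\approx0,\qquad G(\ell_j+t)+G(\ell_j-t)\approx2\ell_j'.$$
Both left sides are even and $2\ell_1$-periodic in $t$, so the relations hold on all of $\mathbb R$. Together they give $G(t+2\ell_j)\approx G(t)+2\ell_j'$.

Put $\lambda:=\ell_1'/\ell_1$ and $\psi(t):=G(t)-\lambda t$. Then $\psi$ has period $2\ell_1$. The difference $\psi(t+2\ell_j)-\psi(t)$ is nearly constant and has mean zero over a period, so it is $O(\varepsilon)$. Consequently
$$\psi\big(t+2\ell_1(k+\langle m,\alpha\rangle)\big)=\psi(t)+O(|m|\varepsilon)\qquad(k\in\mathbb Z,\ m\in\mathbb Z^{n-1}).\tag{5}$$
Since $h_1$ increases on $J_1\supset[0,3\ell_1]$ and $\psi$ is bounded and periodic, we also have
$$\psi(t)\le\psi(t+r)+O(r+\varepsilon)\qquad(t\in\mathbb R,\ r\ge0).\tag{6}$$

*Transference.* For any lattice in $\mathbb R^n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$ [3]. We apply this to the dual pair
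$$\Lambda=\{(k+\langle m,\alpha\rangle,\ \varepsilon m)\},\qquad\Lambda^*=\{(q,\ (p-q\alpha)/\varepsilon)\},$$
where $k,q\in\mathbb Z$ and $m,p\in\mathbb Z^{n-1}$. Nonzero vectors of $\Lambda^*$ have length at least $1/\Delta$. For $q\ne0$ this follows from the definition of $\Delta$, and for $q=0$ from $\Delta\ge\varepsilon$. So every point of $\mathbb R^n$ is within $n\Delta/2$ of $\Lambda$.

Given $t,t'\in\mathbb R$, approximate the point $\big(\frac{t'-t}{2\ell_1}-\frac{n\Delta}2,\,0\big)$. We obtain $k,m$ with
$$\varepsilon|m|\le n\Delta/2,\qquad 0\le t'-t-2\ell_1(k+\langle m,\alpha\rangle)\le2\ell_1n\Delta .$$
By (5) and (6), $\psi(t)\le\psi(t')+O(\Delta)$. Thus $h_1-\lambda\,\mathrm{id}$ varies by $O(\Delta)$ on $J_1$. By (2) with $B=A$, each $h_i-\lambda\,\mathrm{id}$ varies by $O(\Delta)$ along every edge. A path of $n$ edges projects onto $J_i$, which proves the lemma. □

*Proof of lemma 12.* Let $h$ of class $\mathcal C^1$ map $P=P(\gamma,\ell)$ onto a parallelepiped. By (1), the facet $F_i^\nu$ defines an affine map $T_i^\nu$ from $\pi_iF_i^\nu$ into the next interval of the cycle. For $i<n$ it is a translation into $J_{i+1}$. For $i=n$ it maps into $J_1$ with slope $1/\gamma$.

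The domains of $T_i^0,T_i^1$ are the two end segments of length $R_i$ of $J_i$, and $|J_i|=R_i+\ell_i$. Since $R_i\ge\sum_{j\ne i}\ell_j$, they cover $J_i$ for all but at most one $i$. We start the cycle so that they cover $J_i$ for all $i<n$.

Scale the $h_i$ so that $h_i'(0)=1$. Differentiating the equations of lemma 5 shows that the ratio of the two derivatives involved has one constant value on $F_i^0\cup F_i^1$. This value is $1$, because $0\in F_i^0$. So the maps $T_i^\nu$ preserve the derivatives, and at each point of an edge all $h_i'(u_i)$ coincide.

Suppose some $h_i'$ is not constant on $J_i$. Choose $a<b$ such that $[a,b]\subset h_i'(J_i)$ contains no value $h_k'(x_k)$ at a vertex $x$. A *crossing* is a closed subinterval of some $J_k$ such that $h_k'$ takes the values $a$ and $b$ at its two ends and lies strictly between them inside.

Crossings exist, and by uniform continuity there are only finitely many. None contains the projection of a vertex, so a crossing lies in the projection of every face whose projection it meets. The maps $T_i^\nu$ and the correspondences along edges therefore carry crossings to crossings.

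Consider the crossings of minimal length. Applying maps $T_i^\nu$ with $i<n$, we find one in $J_n$. None in $J_n$ meets the domain of $T_n^0$ or $T_n^1$, since these maps contract.

Now centre $P$ and use the notation of the proof of lemma 10 with $j=n$. We have $c_1=\sum_{l<n}\pm\ell_l/2$ and $c_n=\gamma c_1$. The midpoint $t$ of a shortest crossing in $J_n$ satisfies $|t|<\ell_n/2-|\gamma|d_1$.

Let $\ell_*:=\min_{l<n}\ell_l$. Take an $n$-inner $c$, so that $|c_1|\le d_1-\ell_*$, and obtain $c'$ from $c$ by reversing the sign at one index with $\ell_l=\ell_*$. The edge $c$ translates our crossing to one in $J_1$ with midpoint $t-c_n+c_1$. This point lies in the projection of the edge $c'$, because
$$|t-c_n+c_1-c_1'|<\ell_n/2-|\gamma|d_1+|\gamma|(d_1-\ell_*)+\ell_*<\ell_n/2 .$$
Returning along $c'$ gives a shortest crossing in $J_n$ with midpoint $t+(\gamma-1)(c_1'-c_1)\ne t$. The pair $-c,-c'$ gives the opposite shift. So a finite nonempty set of midpoints has no maximum, a contradiction. □

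*Proof of theorem 6.* The function $g(t)=t+\frac1{10}\sin2\pi t$ is odd and analytic, has $g'>0$, and commutes with integer translations. Hence $0\le\pm u_i\pm u_k\le N_j$ holds if and only if $0\le\pm g(u_i)\pm g(u_k)\le N_j$. Using $g$ in the coordinates of $P_1$ and the identity elsewhere proves one direction.

Conversely, let a non-affine $h$ of class $\mathcal C^\omega$ map $P$ onto a parallelepiped. Translate so that $I_j=[0,\ell_j]$. By analyticity, the equations of lemma 5 hold on the whole hyperplanes $s_j=0$ and $s_j=\ell_j$. As $A$ is mixing, $|\sigma_j|\ge2$. If $|\sigma_j|\ge3$, lemma 4 shows that all $h_i$ with $i\in\sigma_j$ are affine. If $\sigma_j=\{i,k\}$, differentiation gives a constant $\kappa_j\ne0$ with
$$h_i'(u_i)=\kappa_jh_k'(u_k)\quad\text{whenever}\quad v_{ji}u_i+v_{jk}u_k\in\{0,\ell_j\}.\tag{7}$$

Let $K$ be the set of $i$ for which $h_i$ is not affine. Every $\sigma_j$ that meets $K$ is a pair inside $K$. So $V$ is block diagonal with respect to $K$, and the coordinates in $K$ define a factor $P_1$ of $P$.

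By (7), $h_i'$ has period $\ell_j/|v_{ji}|$ for $i\in K\cap\sigma_j$. Being continuous and nonconstant, it has a least period, which we make $1$ by scaling $u_i$. Then (7) forces $|v_{ji}|=|v_{jk}|$, and $N_j:=\ell_j/|v_{ji}|$ is an integer. So $P_1$ has the stated form. □

*Proof of theorem 7.* Let $h$ map $P$ onto a parallelepiped, and take $W$ from lemma 5. The image of an edge with direction $a_j$ is parallel to the $j$-th column of $B$. Every $h_i$ varies along this edge, so $B$ is full. Thus (H) holds in the exact setting. Letting $\varepsilon\to0$ in lemmas 10 and 11 proves case 1 and the first half of case 2. The second half follows from (1) and theorem 6. Lemma 12 gives the rigidity in case 3.

It remains to construct the bi-Lipschitz distortion. Put $J_{n+1}:=\gamma J_1$. On $F_i^0$ and $F_i^1$, the coordinate $u_{i+1}$ fills the two end segments of length $R_i$ of $J_{i+1}$. As $|J_{i+1}|=R_i+|\gamma|\ell_i>2R_i$, a gap separates them.

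Given a continuous $\phi_1$ on $J_1$, define $\phi_2,\dots,\phi_{n+1}$ successively. Require $\phi_{i+1}(u_{i+1})=\phi_i(u_i)$ on $F_i^0\cup F_i^1$, and interpolate affinely across the gap. In the last step, add a tent function of height $\eta$ whose base is the gap.

The map $\phi_1\mapsto\phi_{n+1}(\gamma\,\cdot)/\gamma$ is a contraction in the supremum norm. Its iterates starting from $0$ are uniformly $O(\eta)$. Each step preserves slopes on the end segments and creates slopes $O(\eta)$ on the gap. The fixed point therefore gives functions $\phi_i$ with Lipschitz constants $O(\eta)$, and $\phi_1$ is not affine because of the tent.

Extend $\phi_i$ by constants outside $J_i$, and put $h_i:=\mathrm{id}+\phi_i$ with $\eta$ small. By (1), the map $\Phi(s):=Vh(As)$ has components
$$\Phi_i(s)=s_i+\frac{\phi_{i+1}(u_{i+1})-\phi_i(u_i)}{\gamma-1}.$$
So $\Phi_i$ increases in $s_i$ and equals $s_i$ for $s_i\in\{0,\ell_i\}$. Hence $\Phi$ maps the box into itself, and onto itself by the Poincaré–Miranda theorem. □

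*Proof of theorem 9.* The upper bounds are trivial for $\varepsilon\ge\delta$, since $\operatorname{nl}(h)\le\delta$. Let $\varepsilon<\delta$. Then $\langle y_j,u\rangle$ varies by at most $3\delta$ on $F_j^0$, so $y_j$ is within $O(\delta)$ of a unit normal of that facet.

If $i\notin\sigma_j$, the facet contains a fixed segment in the $i$-th coordinate direction. For small $\delta$ the increment of $h_i$ along it is bounded away from zero, so the $i$-th entry of $y_j$ is $O(\varepsilon)$. Replace these entries by zero and rescale the $y_j$. We obtain the rows of a matrix $W=V+O(\delta)$ satisfying (H) in the local setting. Lemmas 10 and 11 give the upper bounds.

For the lower bound in case 1, take $h_i(t)=t+c\varepsilon\sin t$ with a small constant $c>0$.

In case 2, let $q$ attain the maximum defining $\Delta(\varepsilon)$, and use in every coordinate
$$g(t)=t+\eta\sin(\pi qt/\ell_1),\qquad\eta:=c\,\Delta(\varepsilon).$$
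Since $\eta q\le c$, for small $c$ this is a distortion within $\delta$ of the identity. On $F_j^\nu$ we have
$$|g(u_j)-g(u_{j+1})-2\nu\ell_j|\le2\pi\eta\|q\alpha\|\le2\pi c\varepsilon,$$
where $g(u_{n+1})=-g(u_1)$. So the distortion is $\varepsilon$-flat for small $c$. Finally, $g-\mathrm{id}$ takes the values $\eta,-\eta,\eta$ at three equally spaced points of $[0,3\ell_1]\subset J_1$. Hence $\operatorname{nl}(h)\ge\eta$. □

## 4 Conclusion

For $n\ge3$ and full mixing matrices, absolute degeneracy is harmless to border analysis except for the matrix $C_{-1}$. For that matrix, uniqueness and the exact order of local stability are decided by simultaneous rational approximation of the ratios of the source ranges. The ambiguities found here concern supports, and we do not claim that they preserve independence.

For non-analytic nonlinearities we have not treated two sensors or matrices with zero entries. We have also not determined all cyclic parallelepipeds with $|\gamma|>1$ that are $\mathcal C^0$-rigid.
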